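# The Price of Stability in Randomized Approximation: Sharp Bounds on the Number of Dirac Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Liu, Lassas, de Hoop and Dokmanić approximate metric space-valued functions by maps which output probability measures on a finite dictionary. We determine how many Dirac masses such a map needs in order to be stable. For $1$-Lipschitz functions on the Euclidean unit ball of $\mathbb R^n$, and approximators with at most $k\ge n+1$ atoms per output, the best worst-case Lipschitz constant in the $1$-Wasserstein metric has order $\max\{1,\sqrt{n/\xi}\}$, where $\xi^\xi=k/n$. This holds with universal constants for all $n$, all $k$ and all errors $\varepsilon\le1/2$. The lower bound holds for the identity map and every dictionary, and the upper bound is attained by ReLU networks. In particular, dimension-free stability requires $n^{\Theta(n)}$ atoms in a single output, and the known dictionary size $(n/\varepsilon)^{O(n)}$ is optimal for stable approximators. We also find the sharp order of the constant with which Euclidean space factors through the Arens–Eells space of a $k$-point metric space.

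**Keywords:** Approximation Theory, Lower Bounds, Wasserstein Spaces, Random Projections.

## 1 Introduction

A function with values in a bare metric space $\mathcal Y$ cannot be interpolated, because points of $\mathcal Y$ cannot be averaged. Kratsios, Liu, Lassas, de Hoop and Dokmanić [1], building on [2], average point masses instead. For a continuous map $f$ between Polish spaces, they approximate the lift $x\mapsto\delta_{f(x)}$ in the Wasserstein metric $W_1$, uniformly on compact sets, by maps of the form

$$\hat T(x)=\sum_{i=1}^N w_i(x)\,\delta_{y_i} \tag{1.1}$$

(see [1, Theorem 3.3]). The *dictionary* $y_1,\dots,y_N\in\mathcal Y$ is fixed. The weights come from a Euclidean approximator, such as a neural network, followed by the projection onto a simplex.

Three numbers describe such a model. Its *size* is $N$. Its *sparsity* is the largest number of atoms in a single output. Its Lipschitz constant $\operatorname{Lip}(\hat T)$ measures how fast the expectation of a $1$-Lipschitz observable of the output can change with the input. The lift of a $1$-Lipschitz function is $1$-Lipschitz, so one might hope for approximators which are both sparse and stable. The estimates of [1] are upper bounds, and they leave this possibility open.

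We show that the two requirements conflict, and we find the exact order of the trade-off. For $t\ge1$ let $\xi(t)\ge1$ solve $\xi^\xi=t$, so that $\xi(t)\sim\log t/\log\log t$. Put

$$\Lambda(n,k)=\max\Big\{1,\sqrt{n/\xi(k/n)}\Big\}.$$

**Result 1** (Theorems 3.2 and 3.3, informal statement). *Every $1$-Lipschitz map from the unit ball of $\mathbb R^n$ into a metric space has arbitrarily accurate approximators (1.1) of sparsity at most $k$ and Lipschitz constant $O(\Lambda(n,k))$, for each $k\ge n+1$. For the identity map no smaller order is possible, even at error $1/2$.*

| Sparsity | Order of the best Lipschitz constant |
|---|---|
| $k\le n$ | no approximator |
| $n+1\le k=O(n)$ | $\sqrt n$ |
| $k=n^2$ | $\sqrt{n\log\log n/\log n}$ |
| $k=2^n$ | $\sqrt{\log n}$ |
| $k\ge n^n$ | $1$ |

For $1$-Lipschitz maps on the ball, the size estimate of [1, Lemma 5.6(ii)], with the constants given in its proof, reads $\log N=O(n\log(n/\varepsilon))$. Metric entropy accounts only for $n\log(1/\varepsilon)$. The remaining term $n\log n$ is exactly what stability costs.

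**Result 2** (Corollary 3.4, informal statement). *The least size of an $L$-Lipschitz approximator with error $\varepsilon$ satisfies, in the worst case,*
$$\log N\asymp n\log\frac1\varepsilon+\frac n{L^2}\log\Big(1+\frac n{L^2}\Big).$$

The two ends of the upper bound are classical. Barycentric coordinates on Kuhn's triangulation [3] give $n+1$ atoms and Lipschitz constant $\sqrt n$. Smoothing a very fine rounding, as in Begun's proof [4] of Bourgain's almost extension theorem [5], gives a bounded Lipschitz constant. We fill in the range between them by a block version of Kuhn's construction.

The closest earlier lower bound is Naor's [6, Theorem 4]. For $1\le L\le n^{1/4}/6$ and a suitable $\eta$, it implies that an $L$-Lipschitz randomized rounding of the sphere to an $\eta$-net has error $\gtrsim\eta\sqrt n/L$. That result concerns nets and does not involve sparsity. Our dictionaries are arbitrary, and may cluster at any number of scales. Bounds on the number of outputs of deterministic roundings appear in [7], and Lipschitz constraints on vector-valued approximation are studied in [8]. We know of no earlier lower bound relating sparsity to Wasserstein stability.

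Our lower bound differentiates $\hat T$ and studies the resulting operator into an Arens–Eells space. At that point the standard Gaussian union bound, as used in [9, 10], would give $\sqrt{n/\log k}$. This loses a factor $\sqrt{\log n}$ when $k=O(n)$, and it says nothing when $k=2^n$, so it cannot yield Result 2. We replace it by Lemma 5.1. The proof borrows the density nets of [11], the pigeonholing over $\log\log$ many scales of Lee and Naor [12], and the use of Gaussian concentration to control stretched pairs, which is due to Arora, Rao and Vazirani [13] and was combined with local growth in [14].

**Applications.** We deduce:

- lower bounds for approximating differentiable operators between Hilbert spaces;
- lower bounds for sparse random projections, whose unrestricted version underlies the quantitative results of [1];
- sharp bounds on complemented Euclidean subspaces of finite-dimensional Arens–Eells spaces.

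**Outline.** Section 2 collects background. The main results are stated in Section 3 and their applications in Section 4. All proofs are in Section 5.

## 2 Definitions and Background

We write $|\cdot|$ for the Euclidean norm, $\mathbb B^n$ for the closed unit ball of $\mathbb R^n$, and $B(x,t)$ for closed metric balls. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Since $s\mapsto s\log s$ has derivative at least $1$ on $[1,\infty)$,

$$\xi(st)\le\xi(t)+\log s\qquad(s,t\ge1). \tag{2.1}$$

### 2.1 Wasserstein and Arens–Eells Spaces

Let $S$ be a finite metric space. Its *Arens–Eells space* $\text{Æ}(S)$ consists of the signed measures $\nu$ on $S$ of total mass zero, with norm
$$\|\nu\|=\sup\Big\{\int h\,d\nu:\operatorname{Lip}(h)\le1\Big\}.$$
Kantorovich–Rubinstein duality says that $W_1(\mu,\mu')=\|\mu-\mu'\|$. By McShane's theorem, real Lipschitz functions extend with the same constant, so this norm does not change when $S$ is enlarged.

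A map $\varphi$ from $S$ into a Hilbert space induces the operator $\hat\varphi(\nu)=\int\varphi\,d\nu$, whose norm is at most $\operatorname{Lip}(\varphi)$. For an operator between Hilbert spaces, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

### 2.2 Gaussian Estimates

Let $g$ be a standard Gaussian vector. We use three standard facts; see [15].

- **(G1)** If $\Phi$ is $a$-Lipschitz, then $\mathbb P(|\Phi(g)-\mathbb E\Phi(g)|>\theta a)\le2e^{-\theta^2/2}$.
- **(G2)** If $|v_1|,\dots,|v_M|\le a$, then $\mathbb E\max_i|\langle g,v_i\rangle|\le a\sqrt{2\log(2M)}$.
- **(G3)** Let $\varphi$ be $1$-Lipschitz on $S$ and let $\emptyset\ne Z\subseteq B(x,t)$. If $Z$ has a $2^{-i}t$-dense subset of at most $N_i$ points for each $i\ge0$, then
$$\mathbb E\max_{z\in Z}|\langle g,\varphi(z)-\varphi(x)\rangle|\le\sum_{i\ge0}2^{1-i}t\sqrt{2\log(2N_i)}.$$

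The last is Dudley's bound. It follows from (G2) by linking each dense subset to the preceding one, and the first to $x$.

## 3 Main Results

**Setting 3.1.** Let $f:K\to\mathcal Y$ be a map between metric spaces. An *approximator* of $f$ is a $W_1$-Lipschitz map $\hat T$ of the form (1.1) from $K$ to the probability measures on $\mathcal Y$. Its *error* is $\sup_xW_1(\hat T(x),\delta_{f(x)})$, its *size* is $N$, and its *sparsity* is $\max_x\#\operatorname{supp}\hat T(x)$. Nothing else is assumed about the weights or the dictionary. Bounds $k$ on the sparsity need not be integers.

### 3.1 The Trade-Off Between Sparsity and Stability

**Theorem 3.2** (Lower Bound). *Let $\hat T$ approximate the inclusion $\mathbb B^n\to\mathbb R^n$ with error at most $\varepsilon<1$ and sparsity at most $k$. Then $k\ge n+1$ and*
$$\operatorname{Lip}(\hat T)\gtrsim(1-\varepsilon)\,\Lambda(n,k).$$

**Theorem 3.3** (Matching Construction). *Let $\mathcal Y$ be a metric space, let $f:\mathbb B^n\to\mathcal Y$ be $1$-Lipschitz, and let $0<\varepsilon\le1$ and $k\ge n+1$. Then $f$ has an approximator with error at most $\varepsilon$, sparsity at most $k$, size $N\le(25/\varepsilon)^nk$, and*
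$$\operatorname{Lip}(\hat T)\le114\,\Lambda(n,k).$$
*Its weights have the form $P_{\Delta_N}\circ\hat f$, where $\hat f$ is a ReLU network and $P_{\Delta_N}$ is the Euclidean projection onto the probability simplex.*

### 3.2 The Number of Dirac Masses

Let $k^\star$ be the least integer such that every $1$-Lipschitz map from $\mathbb B^n$ to a metric space has an $L$-Lipschitz approximator with error at most $\varepsilon$ and sparsity at most $k^\star$. Define $N^\star$ in the same way for the size.

**Corollary 3.4.** *There are universal constants $c,C>0$ such that the following holds. For $0<\varepsilon\le1/2$, $L\ge114$ and $\nu=n/L^2$,*
$$n(c\nu)^{c\nu}\le k^\star\le\max\{n+1,\ n(C\nu)^{C\nu}\},\qquad \log N^\star\asymp n\log\frac1\varepsilon+\nu\log(1+\nu).$$
*A single approximator attains both upper bounds. For $L=114$ one has $\log N^\star\asymp n\log(n/\varepsilon)$.*

**Scope of the lower bound.** Theorem 3.2 holds however the weights are computed, so no increase in the width or depth of a network avoids it. It concerns measure-valued outputs on a finite dictionary, which is the model of [1, Theorem 3.3]. It does not restrict the models of [1] in which a mixing function or a barycenter map moves the atoms.

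## 4 Applications

### 4.1 Operators Between Hilbert Spaces

The obstruction is local. It appears wherever the target function is non-degenerate in many directions.

**Corollary 4.1.** *Let $f$ be a map between Hilbert spaces which is Fréchet differentiable at $x_0$. Suppose that $|Df(x_0)v|\ge\sigma|v|$ on an $n$-dimensional subspace $E$, where $\sigma>0$. Let $K$ contain a neighbourhood of $x_0$ in $x_0+E$. There is $\varepsilon_0>0$ such that every approximator of $f|_K$ with error at most $\varepsilon_0$ and sparsity at most $k$ satisfies $k\ge n+1$ and $\operatorname{Lip}(\hat T)\gtrsim\sigma\Lambda(n,k)$.*

### 4.2 Sparse Random Projections

A *random projection* onto a subset $K$ is a Lipschitz map $\Pi$ into the probability measures on $K$ such that $\Pi(x)=\delta_x$ for $x\in K$. The extension lemma [1, Lemma 5.3] rests on the random projections of [16].

**Corollary 4.2.** *Let $K$ be a finite $\frac1{4\sqrt n}$-dense subset of $\mathbb B^n$ and let $k\ge n+1$. Every random projection of $\mathbb B^n$ onto $K$ with at most $k$ atoms per output has Lipschitz constant $\gtrsim\Lambda(n,k)$.*

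Without a restriction on supports, the bounds recorded in [6, (15)] for Banach space-valued extension from subsets of $\mathbb R^n$ are $\Omega(n^{1/4})$ and $O(\sqrt n)$. Corollary 4.2 exceeds the first whenever $\log k=o(\sqrt n\log n)$, and it reaches the second when $k=O(n)$.

### 4.3 Euclidean Factors of Arens–Eells Spaces

The space $\text{Æ}(S)$ always contains a well-complemented copy of $\ell_1$ of proportional dimension [17]. Euclidean spaces can also occur as well-complemented subspaces, by discretizing the lifting theorem of Godefroy and Kalton [18]. We determine how many points this takes.

Let $\gamma(n,k)$ be the infimum of $\|u\|\|v\|$ over metric spaces $S$ with $\#S\le k$ and operators $u:\ell_2^n\to\text{Æ}(S)$ and $v:\text{Æ}(S)\to\ell_2^n$ with $vu=\mathrm{Id}$.

**Corollary 4.3.** *For all $k\ge n+1$ one has $\gamma(n,k)\asymp\Lambda(n,k)$.*

Thus the largest well-complemented Euclidean subspace that $k$ points can support has dimension of order $\log k/\log\log k$.

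## 5 Proof of Main Results

Section 5.1 contains the two lemmata behind the lower bound, which is proved in Section 5.2. The construction in Section 5.3 is independent of them. The corollaries are proved in Section 5.4.

### 5.1 Technical Lemmata

A union bound shows that a Gaussian projection of $k$ points is typically $O(\sqrt{\log k})$-Lipschitz. The first lemma improves this in two ways. Discarding each point with small probability gains a factor $\sqrt{\log\log k}$. Pinning a $1/m$ fraction of the points at zero replaces $k$ by $m$.

**Lemma 5.1** (Gaussian Projections Are Lipschitz on Most Points). *There are universal constants $m_0\ge2$ and $C_0$ with the following property. Let $(S,d)$ be a finite metric space, let $m\ge m_0$, and put*
$$\ell=\log m,\qquad\lambda=\sqrt{\ell/\log\ell}.$$
*There is a set $S_0\subseteq S$ with $\#S_0\le\#S/m$ for which the following holds. Let $\varphi$ be a $1$-Lipschitz map from $S$ to a Euclidean space which vanishes on $S_0$, and let $X_x=\langle g,\varphi(x)\rangle$. Then there is a random set $A$, measurable in $g$, such that*

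1. *$S_0\subseteq A\subseteq S$, and $x\mapsto X_x$ is $C_0\lambda$-Lipschitz on $A$;*
2. *$\mathbb P(x\notin A)\le\ell^{-2}$ for every $x\in S$.*

*Proof.* Put $\theta=\ell^{1/8}$, $J=\lfloor\log_2\theta\rfloor$ and $p=2e^{-\theta^2/2}$. If $m_0$ is large, then $J\ge1$ and

$$\theta2^J\le\lambda,\qquad 2^{-J}\sqrt\ell\le\lambda,\qquad \ell/J\lesssim\lambda^2. \tag{5.1}$$

We attach to each point a short list of tests, each of which fails with probability at most $p$. The set $A$ consists of $S_0$ and the points which pass all their tests. A *scale* is an integer power of $2$. A pair $x\ne y$ *has scale* $s$ if $s/2<d(x,y)\le s$.

**Step 1 - The set $S_0$ and distant pairs.** If $\#S\le m$, put $S_0=\emptyset$ and $r_x=\infty$ for all $x$, and go to Step 2. Otherwise let $r_x$ be the least radius with $\#B(x,r_x)>m$. Go through the points in order of increasing $r_x$, and put $x$ in $S_0$ if $B(x,r_x)$ misses the balls chosen earlier. The chosen balls are disjoint, so $\#S_0\le\#S/m$. Every ball $B(x,r_x)$ meets a chosen ball of radius at most $r_x$, so $d(x,S_0)\le2r_x$.

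Since $|\varphi(x)|\le d(x,S_0)$, the test

$$|X_x|\le\theta\,d(x,S_0) \tag{T0}$$

fails with probability at most $p$. It never fails on $S_0$. Suppose that $x$ and $y$ pass it and that $d(x,S_0)\le2^{J+4}d(x,y)$. Then, by (5.1),

$$|X_x-X_y|\le\theta\big(2d(x,S_0)+d(x,y)\big)\lesssim\lambda\,d(x,y). \tag{5.2}$$

**Step 2 - Reduction to few scales per point.** Call a scale $s$ *local at $x$* if $2^{J+2}s<r_x$. Estimate (5.2) covers every pair which meets $S_0$, and every pair whose scale fails to be local at one of its points. It remains to treat pairs outside $S_0$ whose scale is local at both points.

Let $V_x(t)=\log\#B(x,t)$. This function is non-decreasing, and $0\le V_x(t)\le\ell$ for $t<r_x$. Write $s'=2^{-J-2}s$. A scale $s$ which is local at $x$ is *busy at $x$* if
$$V_x(4s)-V_x(s')\ge\log2,$$
and *quiet at $x$* otherwise. Summed over the scales local at $x$, the left side telescopes to at most $(J+4)\ell$. Hence each point has $O(J\ell)$ busy scales.

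Suppose that $s$ is local at $y$ and $z$, and that $2s'<d(y,z)\le2s$. The balls $B(y,s')$ and $B(z,s')$ are disjoint, and both lie in $B(y,4s)\cap B(z,4s)$. Therefore $s$ is busy at the centre of the one with fewer points. This has two consequences:

- the scale of each remaining pair is busy at one or both of its points;
- the set $Q(x,s)=\{y\in B(x,s):s\text{ is quiet at }y\}$ has diameter at most $2s'$.

Let $s$ be busy at $x$, with $Q(x,s)$ non-empty. Then $\#Q(x,s)\le m$. Comparing with one fixed point of $Q(x,s)$, and using (G2) and (5.1), we get
$$\mathbb E\max_{y\in Q(x,s)}|X_y-X_x|\le s+2s'\sqrt{2\log(2m)}\lesssim\lambda s.$$
The maximum is $s$-Lipschitz in $g$. By (G1) there is a universal $C_1$ such that the test

$$\max_{y\in Q(x,s)}|X_y-X_x|\le C_1\lambda s \tag{T1}$$

fails with probability at most $p$. We impose it on $x$ for every such $s$. This settles the pairs whose scale is busy at one point and quiet at the other.

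**Step 3 - A common larger scale of slow growth.** Put $a=24\ell/J$. For a scale $t$ define
$$G_x(t)=\sum_{i\ge0}2^{-i}\big[V_x(4t)-V_x(2^{-i-1}t)\big],\qquad Z_t=\{x\in S:G_x(t)\le a\}.$$
If $s$ is local at $x$, then telescoping gives
$$\sum_{j=1}^JG_x(2^js)\le\sum_{i\ge0}2^{-i}(i+3)\,V_x(2^{J+2}s)\le8\ell.$$
So $x\notin Z_t$ for at most a third of the scales $t\in\{2s,4s,\dots,2^Js\}$. If $s$ is local at both $x$ and $y$, one of these scales therefore satisfies $x,y\in Z_t$.

Next, for $z\in Z_t\cap B(x,t)$ and $i\ge0$ we have
$$\#B(z,2^{-i-1}t)\ge e^{-2^ia}\,\#B(z,4t)\ge e^{-2^ia}\,\#B(x,2t),$$
and the ball on the left lies in $B(x,2t)$. A maximal subset of $Z_t\cap B(x,t)$ with mutual distances greater than $2^{-i}t$ thus has at most $e^{2^ia}$ points. For $x\in Z_t$, (G3) and (5.1) give
$$\mathbb E\max_{z\in Z_t\cap B(x,t)}|X_z-X_x|\lesssim t\sqrt a\lesssim\lambda t.$$
By (G1) there is $\kappa=C_2\lambda$, with $C_2$ universal, such that the test

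$$\max_{z\in Z_t\cap B(x,t)}|X_z-X_x|\le\kappa t/4 \tag{T2}$$

fails with probability at most $p$.

**Step 4 - Descending from scale $t$ to scale $s$.** For $x\in Z_t$ let
$$\Phi_{x,t}(g)=\max_{z\in Z_t\cap B(x,t)}\big[\langle g,\varphi(z)-\varphi(x)\rangle-\kappa\,d(x,z)\big].$$
The function $\Phi_{x,t}(g)-\Phi_{x,t}(-g)$ is odd and $2t$-Lipschitz in $g$. So the test

$$|\Phi_{x,t}(g)-\Phi_{x,t}(-g)|\le2\theta t \tag{T3}$$

fails with probability at most $p$. We impose (T2) and (T3) on $x$ for every scale $s$ busy at $x$ and every $t\in\{2s,\dots,2^Js\}$ with $x\in Z_t$.

Let $x$ and $y$ pass all their tests, and let their scale $s$ be busy at both. Choose $t$ as in Step 3, so that $x,y\in Z_t$ and $d(x,y)\le t/2$. Let $z$ attain the maximum in $\Phi_{x,t}(g)$. This maximum is non-negative, since $x$ is a competitor, so (T2) forces $d(x,z)\le t/4$. Hence $z$ is also a competitor in $\Phi_{y,t}(g)$, and
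$$\Phi_{y,t}(g)\ge\Phi_{x,t}(g)+X_x-X_y-\kappa\,d(x,y).$$
Test (T2) is unchanged by $g\mapsto-g$. The same argument for $-g$, with $x$ and $y$ exchanged, gives
$$\Phi_{x,t}(-g)\ge\Phi_{y,t}(-g)+X_x-X_y-\kappa\,d(x,y).$$
Add the two inequalities and use (T3) at both points. Since $t\le2^{J+1}d(x,y)$, we obtain
$$X_x-X_y\le\kappa\,d(x,y)+2\theta t\le(\kappa+4\theta2^J)\,d(x,y)\lesssim\lambda\,d(x,y).$$
The bound for $X_y-X_x$ is symmetric. This proves the first assertion.

Each point has $O(J^2\ell)$ tests. Thus $\mathbb P(x\notin A)\lesssim J^2\ell\exp(-\ell^{1/4}/2)$, which gives the second assertion when $m_0$ is large. ∎

**Lemma 5.2** (Singular Values). *Let $S$ be a metric space with $\#S\le k$, let $u:\ell_2^n\to\text{Æ}(S)$ be linear, and let $\varphi:S\to\mathbb R^n$ be $1$-Lipschitz. For $1\le j\le\min\{n,k\}$,*
$$\sigma_j(\hat\varphi u)\lesssim\|u\|\sqrt{\xi(k/j)/j}.$$

*Proof.* Take $S_0$, $\ell$ and $\lambda$ from Lemma 5.1 with $m=m_0k/j$. Then $\#S_0\le j/2$, and $\lambda^2\lesssim\xi(m)\lesssim\xi(k/j)$ by (2.1). Let
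$$M=\sup_\psi\|\hat\psi u\|_{HS},$$
where $\psi$ ranges over the $1$-Lipschitz maps from $S$ into Hilbert spaces which vanish on $S_0$. Clearly $M\le\sqrt n\|u\|<\infty$. We claim that $M\le2C_0\lambda\|u\|$.

For $h:S\to\mathbb R$ put $u^*h=\big(\int h\,d(ue_i)\big)_{i\le n}$, so that $|u^*h|\le\|u\|\operatorname{Lip}(h)$. A square-integrable random function $Y$ on $S$ is also a map $S\to L^2$, and as such it satisfies
$$\|\hat Yu\|_{HS}^2=\mathbb E|u^*Y|^2.$$

Fix a map $\psi$ as above. We may assume that its target is finite-dimensional. Let $X_x=\langle g,\psi(x)\rangle$, and let $A$ be given by Lemma 5.1. Let $F_x=\min_{z\in A}\,[X_z+C_0\lambda\,d(x,z)]$ be the McShane extension of $X|_A$, with $F=0$ if $A$ is empty. Then $F$ is square-integrable and $C_0\lambda$-Lipschitz, and $Y=X-F$ vanishes on $A\supseteq S_0$.

The increment $Y_x-Y_y$ vanishes outside an event of probability at most $2\ell^{-2}$. Since $\mathbb E|X_x-X_y|^4\le3d(x,y)^4$, Hölder's inequality gives
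$$\|Y_x-Y_y\|_{L^2}\le\big[(6\ell^{-2})^{1/4}+\sqrt2\,C_0\lambda/\ell\big]\,d(x,y)\le\tfrac12d(x,y),$$
provided that the universal constant $m_0$ was chosen large enough. So $2Y$ is a competitor in the definition of $M$, and
$$\|\hat\psi u\|_{HS}=\big(\mathbb E|u^*X|^2\big)^{1/2}\le\big(\mathbb E|u^*F|^2\big)^{1/2}+\|\hat Yu\|_{HS}\le C_0\lambda\|u\|+M/2.$$
Taking the supremum over $\psi$ proves the claim.

Let $P$ be the orthogonal projection onto $\varphi(S_0)^\perp$. The map $P\varphi$ vanishes on $S_0$, so $\|P\hat\varphi u\|_{HS}\le M$. The operator $(\mathrm{Id}-P)\hat\varphi u$ has rank at most $\lfloor j/2\rfloor$. Therefore
$$\sigma_j(\hat\varphi u)\le\sigma_{\lceil j/2\rceil}(P\hat\varphi u)\le M\sqrt{2/j}.\qquad∎$$

### 5.2 Proof of Theorem 3.2

We may assume that the points $y_i$ are distinct. The weights $w_i$ are then Lipschitz, because all norms on a finite-dimensional space are equivalent. Let $\bar T(x)=\sum_iw_i(x)y_i$ be the mean of $\hat T(x)$. It satisfies $|\bar T(x)-x|\le\varepsilon$.

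**Step 1 - At least $n+1$ atoms.** For $|z|\le1-\varepsilon$, the map $x\mapsto x-\bar T(x)+z$ sends $\mathbb B^n$ into itself. By Brouwer's theorem, the image of $\bar T$ contains $(1-\varepsilon)\mathbb B^n$. This image lies in finitely many convex hulls of at most $k$ points each. Hence $k\ge n+1$.

**Step 2 - Linearization.** By the divergence theorem, the average of $\operatorname{tr}D\bar T$ over the ball equals $n$ times the average of $\langle\bar T(x),x\rangle$ over the sphere. So there is an interior point $x_0$, at which all the $w_i$ are differentiable, such that
$$\operatorname{tr}D\bar T(x_0)\ge(1-\varepsilon)n.$$
Let $S=\operatorname{supp}\hat T(x_0)$. If $w_i(x_0)=0$, then $x_0$ minimizes $w_i$ and $\nabla w_i(x_0)=0$. Thus
$$u(v)=\sum_i\langle\nabla w_i(x_0),v\rangle\,\delta_{y_i}$$
defines an operator $u:\ell_2^n\to\text{Æ}(S)$. It is the derivative of $\hat T$, so $\|u\|\le L:=\operatorname{Lip}(\hat T)$. Moreover $D\bar T(x_0)=\hat\iota u$, where $\iota:S\to\mathbb R^n$ is the inclusion.

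**Step 3 - Bounding the trace.** The trace is at most the sum of the singular values. Lemma 5.2 and (2.1) give
$$(1-\varepsilon)n\lesssim L\sum_{j=1}^n\sqrt{\frac{\xi(k/n)+\log(n/j)}j}\le L\sqrt{n\,\xi(k/n)}\int_0^1\sqrt{\frac{1+\log(1/t)}t}\,dt.$$
The integral is finite, so $L\gtrsim(1-\varepsilon)\sqrt{n/\xi(k/n)}$. Each singular value is also at most $L$, so $L\ge1-\varepsilon$. ∎

### 5.3 Proof of Theorem 3.3

We first work on the cube. A map $R$ from $[0,1]^n$ to the probability measures on a finite subset of $[0,1]^n$ *preserves faces* if $\operatorname{supp}R(y)\subseteq\Gamma$ whenever $y$ lies in a closed face $\Gamma$. "Piecewise affine" will always include continuity and finitely many pieces. Write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

**Lemma 5.3** (Rounding on Low-Dimensional Faces). *For every integer $q\ge1$ there is a face-preserving, piecewise affine map $R$ from $[0,1]^n$ to the probability measures on $\{0,\frac1q,\dots,1\}^n$ which is $7$-Lipschitz on each face of dimension at most $q$.*

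*Proof.* Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put $K_y=(\operatorname{clip}(2y_i-U_i))_{i\le n}$. Let $\rho$ round each coordinate down to a multiple of $1/q$. Define $R_0(y)$ to be the law of $\rho(K_y)$. A coordinate of $y$ equal to $0$ or $1$ is left unchanged, so $R_0$ preserves faces.

Let $y,y'$ lie in a face $\Gamma$ of dimension at most $q$, and let $h$ be $1$-Lipschitz on the cube. Then $|\mathbb Eh(K_y)-\mathbb Eh(K_{y'})|\le2|y-y'|$. Also $|h\circ\rho-h|\le q^{-1/2}$ on $\Gamma$. The laws of $K_y$ and $K_{y'}$ are supported on $\Gamma$, and their difference has total variation norm at most $4\|y-y'\|_1\le4\sqrt q\,|y-y'|$. Writing $h\circ\rho=h+(h\circ\rho-h)$, we find that $R_0$ is $6$-Lipschitz on $\Gamma$.

For $1\le j\le q$, the $i$th coordinate of $\rho(K_y)$ is at least $j/q$ with probability $\operatorname{clip}(2y_i-j/q)$. So $R_0$ is polynomial on each cell of the grid of mesh $1/(2q)$. Let $R$ be its affine interpolant on Kuhn's triangulation of a finer regular grid which subdivides these cells. Faces of the cube are subcomplexes, so $R$ preserves faces. As the mesh tends to zero, the derivatives of the interpolant approach those of the polynomial pieces uniformly. A fine enough mesh gives the constant $7$. ∎

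Kuhn's triangulation writes a point as a convex combination of vertices of the cube, by cutting at each of its sorted coordinates. We cut only at averages of $b$ consecutive sorted coordinates. This writes the point as a convex combination of points on $2b$-dimensional faces. The averaging makes each cut less sensitive by a factor $\sqrt b$, which offsets the diameter of those faces.

**Lemma 5.4** (Block Rounding). *Let $1\le b\le n$ be an integer and let $r=\lceil n/b\rceil$. There is a face-preserving, piecewise affine map $T_0$ on $[0,1]^n$ with $\operatorname{Lip}(T_0)\le36\sqrt r$. Each of its values is supported on the points of $\{0,\frac1{2b},\dots,1\}^n$ which lie in a union of at most $r+1$ faces of dimension at most $2b$.*

*Proof.* The cube $[0,1]^n$ is a face of $[0,1]^{rb}$, so we may assume that $n=rb$. Take $R$ from Lemma 5.3 with $q=2b$.

**Step 1 - Definition.** Sort the coordinates of $x$ in increasing order, and split the indices accordingly into consecutive blocks $I_1,\dots,I_r$ of size $b$. Let $\tau_j$ be the mean of $(x_i)_{i\in I_j}$, and put $\tau_0=0$ and $\tau_{r+1}=1$. These numbers do not depend on how ties are broken. For $0\le j\le r$ let $\omega_j=\tau_{j+1}-\tau_j\ge0$. Define
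$$y^j=\Big(\operatorname{clip}\frac{x_i-\tau_j}{\omega_j}\Big)_{i\le n}\quad\text{if }\omega_j>0,\qquad T_0(x)=\sum_{j:\,\omega_j>0}\omega_jR(y^j).$$
Since $\sum_j\omega_j=1$, this is a probability measure.

The functions $\omega_j$ and $\omega_jy^j_i=\min\{\omega_j,\max\{0,x_i-\tau_j\}\}$ are piecewise affine in $x$. The map $(z,\omega)\mapsto\omega R(z/\omega)$, extended by $0$ at the origin, is piecewise affine on the cone $\{0\le z_i\le\omega\}$. So $T_0$ is piecewise affine. If $x_i\in\{0,1\}$, then $y^j_i=x_i$ whenever $\omega_j>0$. So $T_0$ preserves faces.

Let $\Gamma_j$ be the face on which the coordinates in $I_l$ equal $0$ for $l<j$ and equal $1$ for $l>j+1$. It has dimension at most $2b$ and it contains $y^j$. This proves the assertion about supports.

**Step 2 - The Lipschitz constant.** It suffices to bound the directional derivatives $\partial_vT_0(x)$ at almost every $x$. We may therefore assume that the coordinates of $x$ are distinct and lie in $(0,1)$, and that each $x_i-\tau_j$ is either non-zero at $x$ or identically zero near $x$. Near $x$, the blocks and the faces $\Gamma_j$ are then constant, all $\omega_j$ are positive, and all $y^j$ are smooth.

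Let $a_j$ be the Euclidean norm of $(v_i)_{i\in I_j}$, with $a_0=a_{r+1}=0$. By the Cauchy–Schwarz inequality,
$$|\partial_v\tau_j|\le a_j/\sqrt b,\qquad\sum_ja_j\le\sqrt r\,|v|.$$
If $0<y^j_i<1$, then $i\in I_j\cup I_{j+1}$ (with $I_0=I_{r+1}=\emptyset$) and
$$\omega_j\,\partial_vy^j_i=v_i-(1-y^j_i)\,\partial_v\tau_j-y^j_i\,\partial_v\tau_{j+1}.$$
The other coordinates of $y^j$ are locally constant. Hence
$$\omega_j|\partial_vy^j|\le(1+\sqrt2)(a_j+a_{j+1}).$$

For $x'$ near $x$, summation by parts gives
$$T_0(x')-T_0(x)=\sum_{j=0}^r\omega_j(x')\big[R(y^j(x'))-R(y^j(x))\big]+\sum_{j=1}^r\big[\tau_j(x')-\tau_j(x)\big]\big[R(y^{j-1}(x))-R(y^j(x))\big].$$
In the first sum we use that $R$ is $7$-Lipschitz on $\Gamma_j$. For the second, a point of $\Gamma_{j-1}$ and a point of $\Gamma_j$ differ in at most $3b$ coordinates, so $\|R(y^{j-1})-R(y^j)\|\le\sqrt{3b}$. Therefore
$$\|\partial_vT_0(x)\|\le7\sum_j\omega_j|\partial_vy^j|+\sqrt{3b}\sum_j|\partial_v\tau_j|\le\big[14(1+\sqrt2)+\sqrt3\big]\sum_ja_j\le36\sqrt r\,|v|.\qquad∎$$

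*Proof of Theorem 3.3.* Write $\xi=\xi(k/n)$.

**Step 1 - The map on the cube.** If $\xi<3$, let $T_0(x)$ be the law of the vertex $(\mathbf 1_{x_i>U})_{i\le n}$, where $U$ is uniform on $[0,1]$. This is Kuhn's rounding. It is piecewise affine, preserves faces and has at most $n+1$ atoms. Coupling through $U$ gives $W_1(T_0(x),T_0(x'))\le\|x-x'\|_1$. So $\operatorname{Lip}(T_0)\le\sqrt n\le\sqrt3\,\Lambda(n,k)$.

If $\xi\ge3$, use Lemma 5.4 with $b=\min\{n,\lfloor(\xi-1)/2\rfloor\}$. Then $2b+1\le\xi$ and $b\ge\min\{n,\xi/5\}$. The sparsity is at most
$$(r+1)(2b+1)^{2b}\le n(2b+1)^{2b+1}\le n\,\xi^\xi=k.$$
Moreover $r\le2n/b\le10\Lambda(n,k)^2$, so $\operatorname{Lip}(T_0)\le114\,\Lambda(n,k)$.

**Step 2 - The map on the ball.** Extend $T_0$ to $\mathbb R^n$ equivariantly under the reflections in the hyperplanes $\{x_i=l\}$, $l\in\mathbb Z$. The definitions on adjacent cubes agree because $T_0$ preserves faces. Subdividing segments shows that the Lipschitz constant is unchanged. Rescale source and target so that the cubes have side $\varepsilon/\sqrt n$, and call the result $T_1$. Each $T_1(x)$ is supported on a cube of diameter $\varepsilon$ which contains $x$.

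Let $\pi$ be the nearest-point projection onto $\mathbb B^n$, and define
$$\hat T(x)=(f\circ\pi)_\#T_1(x),\qquad x\in\mathbb B^n.$$
Since $f\circ\pi$ is $1$-Lipschitz, $\hat T$ has the stated error, sparsity and Lipschitz constant.

**Step 3 - Size and realization.** The cubes which meet $\mathbb B^n$ lie in $2\mathbb B^n$, and $\operatorname{vol}(\mathbb B^n)\le(2\pi e/n)^{n/2}$. So there are at most $(8.3/\varepsilon)^n$ of them. Each has $3^n$ faces. The atoms lie on faces which carry at most $k$ grid points each. Hence $N\le(25/\varepsilon)^nk$.

The weight which $T_1$ gives to a grid point is a compactly supported, piecewise affine function on $\mathbb R^n$. Every piecewise affine function is computed exactly by a ReLU network [19, Theorem 2.1]. Let $\hat f$ compute the $N$ weights used over $\mathbb B^n$. On $\mathbb B^n$ its values already lie in the simplex, so $P_{\Delta_N}$ leaves them unchanged. ∎

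### 5.4 Proofs of the Corollaries

*Proof of Corollary 3.4.* Theorem 3.2 gives $k^\star>n$ and $\xi(k^\star/n)\ge c\nu$, which yields the lower bound on $k^\star$. With $C=114^2$, the number $k=\max\{n+1,n(C\nu)^{C\nu}\}$ satisfies $114\,\Lambda(n,k)\le L$. Theorem 3.3 then gives $k^\star\le k$ and $N^\star\le(25/\varepsilon)^nk$ with one approximator.

An approximator of the inclusion has an atom within $\varepsilon$ of every point of $\mathbb B^n$. Comparing volumes gives $N^\star\ge\varepsilon^{-n}$. Also $N^\star\ge k^\star$. Since $\nu\le n$, we have $\nu\log(\alpha\nu)=\nu\log(1+\nu)+O(n)$ for $\alpha\in\{c,C\}$. The term $O(n)$ is absorbed by $n\log(1/\varepsilon)$, and the estimate for $\log N^\star$ follows. ∎

*Proof of Corollary 4.1.* Identify $E$ with $\mathbb R^n$. Let $G$ be a linear left inverse of $Df(x_0)|_E$ with $\|G\|\le1/\sigma$, and put $\psi(y)=G(y-f(x_0))/\eta$. For small $\eta>0$, every $x\in\mathbb B^n$ satisfies $x_0+\eta x\in K$ and $|\psi(f(x_0+\eta x))-x|\le1/4$.

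Take $\varepsilon_0=\sigma\eta/4$. Then $x\mapsto\psi_\#\hat T(x_0+\eta x)$ approximates the inclusion with error at most $1/2$ and sparsity at most $k$. Its Lipschitz constant is at most $\operatorname{Lip}(\hat T)/\sigma$. Apply Theorem 3.2. ∎

*Proof of Corollary 4.2.* Let $L=\operatorname{Lip}(\Pi)$. If $L>\sqrt n$ we are done, since $\Lambda(n,k)\le\sqrt n$. Otherwise, comparison with a nearest point of $K$ gives
$$W_1(\Pi(x),\delta_x)\le\frac{L+1}{4\sqrt n}\le\frac12,$$
and Theorem 3.2 applies. ∎

*Proof of Corollary 4.3.* Suppose that $vu=\mathrm{Id}$ and $\|v\|=1$. Fix $x_0\in S$. Then $v=\hat\varphi$ for the $1$-Lipschitz map $\varphi(x)=v(\delta_x-\delta_{x_0})$. Lemma 5.2 with $j=n$ gives $1\lesssim\|u\|\sqrt{\xi(k/n)/n}$. Also $\|u\|\ge1$. This is the lower bound.

For the upper bound, recall that gluing pointed metric spaces at their base points produces the $\ell_1$-sum of their Arens–Eells spaces. If $\xi(k/n)<3$, glue $n$ two-point spaces. This gives $\ell_1^n$, so $\gamma(n,k)\le\sqrt n\le\sqrt3\,\Lambda(n,k)$.

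Otherwise take $b$ and $r$ as in the proof of Theorem 3.3. Consider the $6$-Lipschitz map $R_0$ from the proof of Lemma 5.3, on $[0,1]^b$ and with $q=b$. The $i$th coordinate of the mean of $R_0(y)$ depends only on $y_i$, and it runs from $0$ to $1$. So the operator $\int_{[0,1]^b}DR_0(y)\,dy$, which has norm at most $6$, is a right inverse of the mean operator $\hat\iota$.

Thus $\ell_2^b$ factors with constant $6$ through the Arens–Eells space of $(b+1)^b$ points. Gluing $r$ copies uses at most $k$ points and gives $\gamma(n,k)\le6\sqrt r\lesssim\Lambda(n,k)$. ∎
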